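# COVERAGE OF THE MINIMUM COVARIANCE DETERMINANT ELLIPSOID IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The minimum covariance determinant (MCD) subset of $n$ observations in $\mathbb R^k$ is cut out by two ellipsoids, one computed from the whole subset and one from the subset less its most outlying point. We compare them as tolerance regions for elliptical distributions when $k\ge(\log n)^{10}$ and the subset holds a fixed proportion of the sample. Let $c$ be a small constant. For normal data with $k\le cn^{2/3}$, the coverage of the first ellipsoid has its classical normal limit if and only if $k=o(n^{1/3})$, and that of the second if and only if $k=o(n^{1/2})$. For multivariate $t$ data with fixed degrees of freedom and $k\le cn$, the first requires $k=o(n^{1/2})$, whereas the coverage of the second is within $O_p(n^{-1}\log^4n)$ of Wilks' beta variable throughout. The upper bounds hold simultaneously for all subsets that cannot be improved by one interchange.

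*Key words and phrases.* Minimum covariance determinant, tolerance region, high dimension, local minimum, statistically equivalent blocks.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $\mathbb P$ with a density on $\mathbb R^k$, and let $s/n\to\gamma$, $0<\gamma<1$. For $S\subset\{1,\dots,n\}$, write $d_S(x)$ for the squared Mahalanobis distance of $x$ based on the mean and covariance matrix of the observations in $S$. The MCD subset $\hat S$ of Rousseeuw (1985) has the smallest covariance determinant among the subsets of size $s$. A subset of this size is a *local minimum* if no interchange of a member with a nonmember lowers the determinant. Butler, Davies and Jhun (1993) separate a local minimum from the other observations by the ellipsoid

$$\mathscr E^*(S)=\{x: d_{S\setminus\{j^*\}}(x)\le d_{S\setminus\{j^*\}}(X_{j^*})\},$$

where $j^*\in S$ maximizes $d_{S\setminus\{j\}}(X_j)$. Cator and Lopuhaä (2012) use the simpler ellipsoid

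$$\mathscr E(S)=\{x:d_S(x)\le\max_{i\in S}d_S(X_i)\}.$$

For fixed $k$ the parameters of $\mathscr E^*(\hat S)$ and $\mathscr E(\hat S)$ differ by $O_p(1/n)$.

Extending Butler (1982), Butler, Davies and Jhun propose $E_n=\mathscr E^*(\hat S)$ as a tolerance region. They calibrate it, for fixed $k$ and unimodal elliptical $\mathbb P$, by

$$\sqrt n\,\big(\mathbb P(E_n)-s/n\big)\Rightarrow N(0,\gamma(1-\gamma)).\tag{1.1}$$

This is also the limit of the $\mathrm{Beta}(s,n+1-s)$ law of Wilks (1941), which would be exact if the center and shape were known. We ask how large $k$ may be before fitting some $k^2/2$ parameters spoils (1.1), and whether the deletion of $X_{j^*}$ makes any difference.

The answer depends on the height $\omega$ of the density of the logarithm of the population Mahalanobis distance. This is of order $\sqrt k$ for the normal distribution and of order 1 for a $t$ distribution. Suppose that $\mathbb P$ is elliptical and satisfies the radial condition (A) below, that $k\ge(\log n)^{10}$ and $1\le\omega\le\sqrt k$, and that $\omega k/n$ is below a small constant. In Section 3 we construct one variable $B$ with Wilks' law such that, with high probability and for all local minima at once,

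$$|\mathbb P(\mathscr E^*(S))-B|\le C\,\frac{\omega^2+\log^4n}{n},\qquad B-\mathbb P(\mathscr E(S))\asymp\frac{\omega k}{n}.$$

In Section 4 we show that the order $\omega^2/n$ is attained by $\hat S$ at the normal distribution. Section 5 deduces the following necessary and sufficient conditions for (1.1), where $k\ge(\log n)^{10}$ and $c$ is small.

| Distribution | Range treated | $\mathscr E(\hat S)$ | $\mathscr E^*(\hat S)$ |
|---|---|---|---|
| normal | $k\le cn^{2/3}$ | $k=o(n^{1/3})$ | $k=o(n^{1/2})$ |
| $t$, fixed degrees of freedom | $k\le cn$ | $k=o(n^{1/2})$ | no further condition |

Heuristically, including an observation in $S$ lowers the rank of its own distance by about $\omega k$, and the deletion removes this effect. Interchanging $m$ other observations moves the rank by about $\omega\sqrt m$, so interchanges can sustain one another only up to $m\approx\omega^2$.

The theory of Cator and Lopuhaä (2012) allows general distributions but keeps $k$ fixed. The closest work in growing dimension concerns regression. Bai, Mei, Wang and Xiong (2021) compute the undercoverage of quantile regression. Leave-one-out and conformal procedures are shown to have the right limiting coverage by Steinberger and Leeb (2016), Gibbs and Candès (2025) and Gibbs, Cherian and Candès (2025). Those results identify the limit of the coverage, whereas (1.1) requires an error $o_p(n^{-1/2})$. In addition, the MCD criterion is not convex, and the subset is not selected afresh when $X_{j^*}$ is deleted.

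## 2. The model and the scores

We take $\mathbb P$ to be elliptical and allow it to depend on $n$. By affine equivariance we may write

$$X=\sqrt k\,e^{L/2}U,$$

where $U$ is uniform on the unit sphere, $L$ is independent of $U$, and the distribution function $H$ of $L$ satisfies $H(0)=s/n$. We use $(L,u)$ as coordinates for a general point $x$. Throughout we assume the following, for a fixed $a\in(0,1)$ and some $\omega=\omega_n$.

**(A)** $H$ has a density $g$ with $g\le\omega/a$ everywhere and $g\ge a\omega$ on $[-a/\omega,a/\omega]$, and $\mathbb E|L|\le1/a$.

**(B)** $1\le\omega\le\sqrt k$, $\;k\ge(\log n)^{10}$ and $\omega k\le c_0n$, where $c_0=c_0(a,\gamma)>0$ is sufficiently small.

For the normal distribution $L$ is a translate of $\log\chi^2_k$, and (A) holds with $\omega=\sqrt k$. For the $t$ distribution with fixed degrees of freedom $\nu$, it is a translate of $\log\chi_k^2-\log\chi^2_\nu$, and (A) holds with $\omega=1$. No moments of $X$ are needed.

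Positive constants $c,C$ depend only on $a$ and $\gamma$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$.

Put $z=z(x)=(1,x^T)^T$ and

$$M(S)=\sum_{i\in S}z_iz_i^T,\qquad h_S(x)=z^TM(S)^{-1}z=\frac{1+d_S(x)}{|S|}.$$

The covariance determinant of $S$ is $|S|^{-k-1}\det M(S)$, and adjoining $x$ multiplies $\det M(S)$ by $1+h_S(x)$. For a local minimum we write $T=S\setminus\{j^*\}$ and $\tau=h_T(X_{j^*})$. Then

$$h_{S\setminus\{i\}}(X_i)\le\tau\quad(i\in S),\qquad h_T(X_i)\ge\tau\quad(i\notin S),\tag{2.1}$$

and

$$\mathscr E^*(S)=\{h_T\le\tau\},\qquad\mathscr E(S)=\{h_S\le\tau/(1+\tau)\}.$$

As $M(S)\le(1+\tau)M(T)$, we have $\mathscr E(S)\subset\mathscr E^*(S)$.

For a symmetric matrix $A$ with rows $0,\dots,k$, let $\alpha(A)=A_{00}$, $\beta(A)=(\operatorname{tr}A-A_{00})/k$ and

$$A^{\rm d}=\operatorname{diag}(\alpha(A),\beta(A)I_k),\qquad A^\circ=A-A^{\rm d}=\begin{pmatrix}0&b^T\\ b&A'\end{pmatrix},$$

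$$[A](u)=\sqrt k\,|b^Tu|+k|u^TA'u|.$$

With $\psi(x)=(zz^T)^\circ$ and the trace inner product,

$$z^TAz=\alpha(A)+\beta(A)\|x\|^2+\langle A,\psi(x)\rangle,\qquad|\langle A,\psi(x)\rangle|\le2e^K[A](u)\ \text{ if }L\le K.\tag{2.2}$$

Here $K\ge1$ is a constant to be fixed in Lemma 2. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. We set $\lambda=\log^2n$ and $\|A\|_\lambda=\|A\|_F+\lambda\|A\|$.

The first lemma collects standard concentration bounds and is proved in the Appendix.

**LEMMA 1.** *Let $U,U_1,\dots,U_m$ be independent and uniform on the sphere.*

(i) *We have $\Pr([A](U)>t)\le C\exp\{-c\min(t^2/\|A^\circ\|_F^2,\;t/\|A^\circ\|)\}$.*

(ii) *If $A_i$ is a function of $U_1,\dots,U_{i-1}$, then with probability at least $1-e^{-t}$,*
$$\sum_i[A_i](U_i)\le C(m+t)\max_i\|A_i^\circ\|_F.$$

(iii) *Let $\psi_i=\psi(\rho_iU_i)$, where $\rho_i$ is a function of $U_i$ with $\rho_i^2\le e^Kk$, and let $\Psi=\sum_i(\psi_i-\mathbb E\psi_i)$. For $t\ge k$, with probability at least $1-2e^{-t}$ and with $C$ depending on $K$,*
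$$\|\Psi\|_F\le C(k\sqrt m+\sqrt{mt}+t),\qquad\|\Psi\|\le C(\sqrt{mt}+t).$$

Note that $\mathbb E\psi_i=0$ when $\rho_i$ is constant.

**LEMMA 2.** *There are a constant $K$ and a class $\mathfrak M=\{M:cnI\le M\le CnI\}$ containing $nI$ such that w.o.p. the following hold.*

(i) *If $I$ indexes $m$ observations with $L_i\le K$, then*
$$\|M(I)^\circ\|_F\le C(k\sqrt m+m\log n),\qquad\|M(I)^\circ\|\le C(k+m\log n),\tag{2.3}$$
*and $M(I)\in\mathfrak M$ if $m\ge s/2$.*

(ii) *Every local minimum contains all $i$ with $L_i\le-K$ and no $i$ with $L_i>K$. Moreover $\tau\asymp k/n$ and $\{L\le-K\}\subset\mathscr E(S)\subset\mathscr E^*(S)\subset\{L\le K\}$.*

PROOF. For (2.3), condition on the radii and apply Lemma 1(iii) with $t=k+2m\log n$ to each $I$.

The variable $L$ is tight, and each coordinate of $\sqrt kU$ has variance 1 and a bounded density. Hence there is a $c$ with $\mathbb P(|v^Tz|\le c)\le\gamma/8$ for all unit vectors $v$. Slabs have Vapnik–Chervonenkis dimension $O(k)$, so their empirical and true probabilities differ w.o.p. by at most $C\sqrt{k/n}$. As $c_0$ is small, $M(I)\ge cnI$ whenever $|I|\ge s/2$.

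More than $s$ observations have $L_i\le1$, so (2.1) gives $\tau\le C'k/n$ with $C'$ independent of $K$. As $\sum_{i\in S}h_S(X_i)=k+1$, we also have $\tau/(1+\tau)\ge(k+1)/s$. For large $K$ it follows that $h_S\le h_T<\tau/(1+\tau)$ on $\{L\le-K\}$, which proves the claims about this set.

Let $\tilde z_i=z_i\min(1,e^{(K-L_i)/2})$ and $\kappa=\|\sum_1^n\tilde z_i\tilde z_i^T\|$. We have
$$\tilde z_i\tilde z_i^T\le2\operatorname{diag}\big(1,\;ke^{\min(L_i,K)}U_iU_i^T\big).$$
Lemma 1(iii) and $\Pr(L>K/2)\le2/(aK)$ therefore give, w.o.p. and for small $c_0$,
$$\kappa\le2n\{2+e^{K/2}+2e^K/(aK)\}.$$
Fix $K$ so large that this implies $e^Kk/(2\kappa)>C'k/n$.

Let $I=\{i\in S:L_i>K\}$ and $\tilde M=\sum_I\tilde z_i\tilde z_i^T$. As $M(S)\le\kappa+M(I)$ and $\tilde M\le M(I)$,
$$|I|\tau\ge\sum_Ih_S(X_i)\ge\operatorname{tr}\{M(I)(\kappa+M(I))^{-1}\}\ge\operatorname{tr}\{\tilde M(\kappa+\tilde M)^{-1}\}\ge|I|\frac{e^Kk}{2\kappa}.$$
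Thus $I$ is empty. Finally, any set of observations with $L_i\le K$ has moment matrix of norm at most $\kappa$. This completes (i) and gives $\mathscr E^*(S)\subset\{\|z\|^2\le\kappa\tau\}\subset\{L\le K\}$. □

We work from now on within the event of Lemma 2. It is convenient to measure radii by $N=nH(L)$, which is uniform on $[0,n]$ under $\mathbb P$. For $M\in\mathfrak M$ and $Q=M^{-1}$, define the *score*

$$\chi_M(x)=\frac{n\omega}{k}\,\frac{z^TQz-\alpha(Q)}{\beta(Q)}=n\omega e^L+z^T\Lambda(M)z,\qquad\Lambda(M)=\frac{n\omega}{k}\,\frac{Q^\circ}{\beta(Q)}.$$

We also write $\chi_M(N,u)$ when $|N-s|<a^2n$. For a local minimum,

$$\mathscr E^*(S)=\{\chi_{M(T)}\le\theta(S)\},\qquad\theta(S)=\frac{n\omega}k\,\frac{\tau-\alpha(M(T)^{-1})}{\beta(M(T)^{-1})}.$$

**LEMMA 3.** *Let $M,P\in\mathfrak M$ and $Q=M^{-1}$.*

(i) *Along a ray, within $\{|L|\le K\}$, the score $\chi_M$ increases by at least $c$ times the increase in $N$. Within $\{|N-s|<a^2n\}$ it increases by at most $C$ times that increase.*

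(ii) *Let $\|\cdot\|_\bullet$ be the operator or the Frobenius norm. If $G=G^{\rm d}$, then*
$$\|Q-(M^{\rm d})^{-1}\|_\bullet\le C\|M^\circ\|_\bullet/n^2,\qquad\|(QGQ)^\circ\|_\bullet\le C\|G\|\,\|M^\circ\|_\bullet/n^3.$$

(iii) *We have*
$$\|\Lambda(M)-\Lambda(P)\|_\lambda\le C\frac\omega k\Big(\|M^\circ-P^\circ\|_\lambda+\frac{\|M^{\rm d}-P^{\rm d}\|}n\,\|P^\circ\|_\lambda\Big).$$

The proof is in the Appendix.

## 3. Approximation by a beta variable

We construct a surface which lies close to the boundaries of all the ellipsoids $\mathscr E^*(S)$ but is defined without reference to them. The sample is uncovered in stages, as with the statistically equivalent blocks of Tukey (1947). The part still covered is always a shell of constant thickness in $N$, so the directions of the observations in it remain exactly uniform.

Let $\eta>0$ be a small constant. Up to the end of Lemma 5, $c$ and $C$ do not depend on it. Put

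$$\varepsilon=\eta^3,\qquad q=(\omega^2+\lambda^2)/\varepsilon^2,\qquad\phi(v)=\min(v^2,\lambda v),$$

$$w_0=n,\qquad w_j=a^2n4^{-j}\ \ (j\ge1),\qquad y_j=\sqrt{qw_j}.$$

We take $c_0\le\varepsilon$. By (B), $q=o(n)$. Let $J$ be the last index with $w_J\ge q/\eta^4$, so that $q\le\eta^2y_j\le\eta^4w_j$ for $j\le J$. For the sets in (2.3), condition (B) gives

$$(\omega/k)\|M(I)^\circ\|_\lambda\le C\varepsilon y\qquad\text{if }y\ge q\text{ and }|I|\le Cy.\tag{3.1}$$

Stage $j$ has a matrix $P_j$, a level $\theta_j$ and a function $f_j$ on the sphere, with mean $\bar f_j$. For $j=0,1$ these are $nI$, $n\omega$ and the constant $s$. Let $G_0=\mathbb R^k$ and $\mathcal I_0=\emptyset$. For $j\ge1$ let

$$G_j=\{|N-f_j(u)|\le w_j\},\qquad\mathcal I_j=\{i:N_i<f_j(U_i)-w_j\}.$$

To pass from $j\ge1$ to $j+1$, put $P_{j+1}=M(\mathcal I_j)$. Let $f_{j+1}(u)$ be the point within $w_{j+1}/2$ of $f_j(u)$ at which $\chi_{P_{j+1}}(\cdot,u)$ is closest to $\theta_{j+1}$. The level $\theta_{j+1}$ is chosen so that

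$$\bar f_{j+1}=\bar f_j+s-w_j-|\mathcal I_j|.\tag{3.2}$$

If $M(\mathcal I_j)\notin\mathfrak M$ or there is no such level, we keep $P_j$, $\theta_j$ and $f_j$ instead. In either case $G_{j+1}\subset G_j$. The residual

$$e_j(u)=\chi_{P_j}(f_j(u),u)-\theta_j$$

records where the surface $N=f_j(u)$ departs from the ellipsoid $\chi_{P_j}=\theta_j$.

Let $\mathcal F_j$ be generated by the observations outside $G_j$ and their indices. The shell $G_{j+1}$ is $\mathcal F_j$-measurable. By induction, given $\mathcal F_j$, the observations in $G_j$ are independent with law $\mathbb P(\cdot\mid G_j)$. Their *offsets* $D_i=N_i-f_j(U_i)$ are therefore uniform and independent of their directions. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and the offsets. Given $\mathcal G_j$, the directions in $G_j$ are independent and uniform.

The next lemma is where the deletion in (2.1) is used.

**LEMMA 4.** *Let $C_1$ be given and let $\eta$ be sufficiently small. Fix $j$, $y\in[q,2n]$ and $v\ge1$, and put $m=\lceil\eta y/\phi(v)\rceil$. Consider a $\mathcal G_j$-measurable family of at most $e^{C_1y}$ pairs $(S,I)$, where $I$ indexes $m$ observations in $G_j\cap\{|L|\le K\}$. Outside an event of probability $e^{-y}$, the family contains no pair for which $S$ is a local minimum satisfying*

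$$\|\Lambda(M(S))-\Lambda(P_j)\|_\lambda\le C_1\varepsilon y,\qquad(\omega/k)\|M(S)^\circ\|_\lambda\le C_1\varepsilon n,\tag{3.3}$$

*and one of the following holds:*

(a) $I\cap S=\emptyset$ *and* $\chi_{P_j}(X_i)\le\theta(S)-\eta vy$ *for all* $i\in I$;

(b) $I\subset S$ *and* $\chi_{P_j}(X_i)\ge\theta(S)+\eta vy$ *for all* $i\in I$.

PROOF. Constants in this proof may depend on $C_1$. In case (a) put $M=M(T)$. In case (b) put
$$M=M(S\setminus I)+\operatorname{diag}(m,bI_k),$$
where $b$ is the integer part of $\sum_Ie^{L_i}$. By (3.1) and Lemma 3(iii), $M\in\mathfrak M$ satisfies (3.3) with a larger constant. There are $O(n)$ possible values of $j^*$ or $b$. For each fixed value, $M$ does not depend on the directions $U_i$, $i\in I$.

Condition on $\mathcal G_j$ and on the other directions, and suppose that $M$ satisfies these bounds. By (2.2) and Lemma 1(i), the events
$$|\chi_M(X_i)-\chi_{P_j}(X_i)|\ge\eta vy/2,\qquad i\in I,$$
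are independent and each has probability at most $\exp(-c\phi(v)/\eta^2)$. The probability that at least half of them occur is at most $2^m\exp(-cy/\eta)$. For small $\eta$ we may exclude this for all pairs and all $j^*$ or $b$. Case (a) then contradicts (2.1). In case (b) there is a set $I'\subset I$ with $|I'|>m/2$ and

$$\chi_M(X_i)-\theta(S)>\eta vy/2,\qquad i\in I'.\tag{3.4}$$

We show that this too is impossible. Write $Q=M^{-1}$, $\psi_i=\psi(X_i)$, $\Psi=\sum_I\psi_i$ and $\sigma=n^2\omega/k$. A subscript $<i$ restricts a sum or set to indices below $i$. By (2.3), (3.3) and Lemma 3(ii),

$$\sigma\|(Q^2)^\circ\|_F\le C\varepsilon,$$

$$\sigma\|(Q\Psi_{<i}Q)^\circ\|_F+\sigma\|(QM(I'_{<i})Q)^\circ\|_F\le C(\omega\sqrt m+\varepsilon m).\tag{3.5}$$

Apply Lemma 1(ii) with $t=Cy$ to each of these three sequences of matrices. If this $C$ is large, its conclusion holds for all choices of $(S,I,b,I')$ outside an event of probability $e^{-2y}$.

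Let $\nu(A)=|\alpha(A)|+k|\beta(A)|$, so that $\nu(A)\le2\|A\|+|\operatorname{tr}A|$. The first sequence gives $\sigma|\operatorname{tr}(Q^2\Psi')|\le C\varepsilon y$ for every partial sum $\Psi'$ of $\Psi$. Together with (3.1) this yields

$$\sigma\nu(Q\Psi'Q)\le C\varepsilon y.\tag{3.6}$$

The matrix $\Delta=M(T)-M$ differs from $\Psi$ by a matrix of trace norm $O(k)$, and
$$M(T)^{-1}-Q=-Q\Delta Q+Q\Delta M(T)^{-1}\Delta Q.$$
Hence, using $\omega k\le\varepsilon n$,

$$\sigma\nu(M(T)^{-1}-Q)\le C\varepsilon y+C\omega+C\frac{\omega}{kn}(k^2m+m^2\log^2n)\le C\varepsilon y.\tag{3.7}$$

For $i\in I$, the matrix $M(S\setminus\{i\})-M$ equals $\Psi-\psi_i$ plus a bounded diagonal matrix. The last term in the corresponding expansion of the inverse is nonnegative definite, so (2.1) gives
$$z_i^TQz_i\le\tau+Y_i+Ck/n^2,\qquad Y_i=z_i^TQ(\Psi-\psi_i)Qz_i.$$
By (3.7),

$$\chi_M(X_i)-\theta(S)\le\frac{\sigma Y_i}{n\beta(Q)}+C\varepsilon y,\tag{3.8}$$

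where $n\beta(Q)\asymp1$. On ordering the pairs of indices,
$$\sum_{i\in I'}Y_i=\sum_{i\in I'}z_i^TQ\Psi_{<i}Qz_i+\sum_{i\in I}\langle QM(I'_{<i})Q,\psi_i\rangle.$$
By (2.2), (3.5) and (3.6), $\sigma$ times this sum is at most $C(\omega\sqrt m+\varepsilon m)y$. As $m\ge\eta y/v^2$ and $\omega\le\varepsilon\sqrt y$, the average of (3.8) over $I'$ is at most $C\varepsilon vy/\sqrt\eta=C\eta^{5/2}vy$. This contradicts (3.4). □

An observation in $G_j$ is *misplaced* by $S$ if $i\in S$ and $D_i>0$, or if $i\notin S$ and $D_i\le0$. We call $S$ *$(j,y)$-close* if, for each $v=1,2,4,\dots$, at most $y/\phi(v)$ misplaced observations have $|D_i|>vy$. Norms of functions on the sphere refer to the uniform distribution.

**LEMMA 5.** *If $\eta$ is sufficiently small, then w.o.p. the following hold for all $j\le J$.*

(i) *For every $r$ in the range of possible offsets,*
$$\#\{i:N_i\le f_j(U_i)+r\}=s+r+O(\sqrt{w_j}\log n).$$

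(ii) *We have $\|f_j-s\|_2\le Cy_0$ and $\|e_j\|_1\le Cq$. The set $\{e_j\ne0\}$ has measure at most $C\varepsilon^4(y_j/w_j)^4$.*

(iii) *Every local minimum is $(j,y_j)$-close, satisfies (3.3) with $y=y_j$, and has $|\theta(S)-\theta_j|\le2y_j$.*

PROOF. Parts (i) and (ii) are clear for $j=0,1$. Suppose that they hold up to stage $j$ and that (iii) holds before stage $j$. We prove (iii) at stage $j$, and then (i) and (ii) at stage $j+1$. Note that $\sqrt{w_j}\log n=o(y_j)$.

*Step 1: the number of close sets.* Let $l<j$. An observation in $G_l\setminus G_{l+1}$ has offset exceeding $w_{l+1}/2$ in modulus at stage $l$, and the offset is negative exactly when the observation joins $\mathcal I_{l+1}$. By (iii), a local minimum misplaces at most
$$m_l=Cq\big(\sqrt{q/w_l}+1/\lambda\big)$$
of these $O(w_l)$ observations. As $J\le\log n$,

$$\sum_{l<j}m_l\le Cq,\qquad\sum_{l<j}m_l\log(Cw_l/m_l)\le Cq.\tag{3.9}$$

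Let $y_j\le y\le2w_j$. The $(j,y)$-close sets which obey the bounds $m_l$ form a $\mathcal G_j$-measurable family. By (i) and (3.9), the logarithm of its size is at most

$$Cq+Cy+\sum_{v=1,2,4,\dots}\frac y{\phi(v)}\log\big(Cv\phi(v)\big)\le Cy.\tag{3.10}$$

*Step 2: close local minima satisfy (3.3).* Let $R_j$ index the observations in $G_j$ with $D_i\le0$. Given $\mathcal G_j$, the mean of $\psi(X_i)$ vanishes if $j=0$. If $j\ge1$, replacing $f_j(U_i)$ by $s$ makes the radius constant and changes $L_i$ by at most $C|f_j(U_i)-s|/n$. It therefore changes $\langle A,\psi(X_i)\rangle$ by at most $C[A](U_i)|f_j(U_i)-s|/n$. By the Cauchy–Schwarz inequality, Lemma 1(i) and (ii) of the present lemma, the mean of $\psi(X_i)$ has Frobenius norm at most $Cy_0/n$.

As $w_jy_0/n\le y_j$, Lemma 1(iii) with $t=k$ gives, w.o.p.,
$$\frac\omega k\|M(R_j)^\circ\|_\lambda\le C\frac\omega k\Big\{k\sqrt{w_j}+\lambda\big(\sqrt{kw_j}+k+y_j\big)\Big\}\le C\varepsilon y_j.$$
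A $(j,y)$-close local minimum differs from $\mathcal I_j\cup R_j$ in $O(y)$ observations. By (3.1),

$$(\omega/k)\|M(S)^\circ-M(\mathcal I_j)^\circ\|_\lambda\le C\varepsilon y.\tag{3.11}$$

For $j=0$ this and Lemma 3(iii) give (3.3). For $j\ge1$ use (3.11) at stages $0$ and $j-1$. These show that $(\omega/k)\|P_j^\circ\|_\lambda\le C\varepsilon y_0$, while $\|M(S)^{\rm d}-P_j^{\rm d}\|\le Cw_j$. Lemma 3(iii) again gives (3.3). The constant $C_1$ depends neither on $j$ nor on $\eta$.

*Step 3: halving $y$.* Let $y=2^by_j$ with $b\ge1$ an integer and $y\le2w_j$. We show that a $(j,y)$-close local minimum is $(j,y/2)$-close. Only values $v\le2w_j/y$ matter. For these, $m=\lceil\eta y/\phi(v)\rceil$ satisfies
$$\max\{\lambda,\;\eta y_j^3/(4w_j^2)\}\le m\le2\eta y/\phi(v).$$
By (ii) and the binomial tail bound, w.o.p. fewer than $m$ observations in $G_j$ have $e_j(U_i)\ne0$. We call the others regular. For a regular observation with $|L_i|\le K$, Lemma 3(i) shows that
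$$Z_i=\chi_{P_j}(X_i)-\theta_j$$
has the sign of $D_i$ and that $|Z_i|\ge c|D_i|$. Also $|Z_i|\le C|D_i|$ if $|D_i|\le10\eta y$.

Apply Lemma 4 to the sets $S$ counted in (3.10). Let $I$ range over subsets of the $O(y)$ observations in $G_j\cap\{|L|\le K\}$ that are misplaced or have $|D_i|\le y$. By Lemma 2(ii), all observations misplaced by a local minimum do have $|L_i|\le K$.

Put $t=\theta(S)-\theta_j$ and suppose that $t\ge C_2\eta y$ for a large constant $C_2$. Case (a) with $v=1$ shows that $S$ omits fewer than $2m\le4\eta y$ of the observations in $G_j$ with $D_i\le10\eta y$. By (i) and (3.9),
$$|S|\ge s+10\eta y-o(y)-4\eta y-Cq>s,$$
a contradiction. Case (b) excludes $t\le-C_2\eta y$ in the same way. Thus $|t|\le C_2\eta y\le y$.

A regular misplaced observation with $|D_i|>vy/2$ now has $|Z_i|\ge cvy/2\ge|t|+\eta vy$. By Lemma 4 there are fewer than $m$ of these on each side. Including the irregular ones, the total is below $3m\le y/(2\phi(v))$, as required.

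Every set is $(j,y)$-close when $y\ge w_j$. Repeated halving, followed by Step 2 with $y=y_j$, proves (iii).

*Step 4: the next surface.* Let $1\le j<J$. By (i) and Lemma 2, $M(\mathcal I_j)\in\mathfrak M$. Apply (3.11) to $\hat S$ at stages $j-1$ and $j$. Lemmas 3(iii) and 1(i) then show that
$$\xi_j=2e^K[\Lambda(M(\mathcal I_j))-\Lambda(P_j)]$$
satisfies $\|\xi_j\|_4\le C\varepsilon y_j$. This function bounds the difference between the old and new scores.

Try the level $\theta_j+C_3y_j$. If $C_3$ is large and $\eta$ small, Lemma 3(i) shows that the resulting increment of $f_j$ is at least $4y_j$ where $e_j=0$ and $\xi_j\le y_j$. It is at least $-C\xi_j$ elsewhere on $\{e_j=0\}$, and at least $-w_j$ everywhere. By (ii) its mean exceeds $y_j$. Similarly, the level $\theta_j-C_3y_j$ gives a mean below $-y_j$. The increment required by (3.2) is $o(y_j)$. By continuity and monotonicity, $\theta_{j+1}$ exists and $|\theta_{j+1}-\theta_j|\le C_3y_j$.

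By Lemma 3(i) and the definition of $f_{j+1}$,
$$|f_{j+1}-f_j|\le\min\{w_j,\;C(|e_j|+\xi_j+y_j)\},$$
$$|e_{j+1}|\le(|e_j|+\xi_j+C_3y_j-cw_j)_+\le|e_j|+\xi_j1\{\xi_j>cw_j/2\}.$$
The first inequality gives $\|f_{j+1}-f_j\|_2\le Cy_j$. The last term in the second is nonzero on a set of measure at most $C\varepsilon^4(y_j/w_j)^4$ and has mean at most $Cq^2/w_j$. Summing these geometric series proves (ii) at stage $j+1$.

Let $n_j$ be the number of observations in $G_j$. An $\mathcal F_j$-measurable subset of $G_j$ of probability $x/n$ contains w.o.p. $xn_j/(2w_j)+O(\sqrt{w_j}\log n)$ observations. Applied to the successive shells, this gives $n_j/(2w_j)=1+O(\log n/\sqrt{w_j})$, so the count is $x+O(\sqrt{w_j}\log n)$. By (3.2), the part of $G_j$ below $f_{j+1}+r$ has $x=s+r-|\mathcal I_j|$. This proves (i) at stage $j+1$, first for integer $r$ and the endpoints, and then for all $r$ by monotonicity. □

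We now fix $\eta$ and absorb it into the constants.

**THEOREM 1.** *Assume (A) and (B). On an extension of the probability space there is a variable $B\sim\mathrm{Beta}(s,n+1-s)$ such that, w.o.p., every local minimum $S$ satisfies*

$$|\mathbb P(\mathscr E^*(S))-B|\le C\,\frac{\omega^2+\log^4n}n\tag{3.12}$$

*and*

$$c\,\frac{\omega k}n\le B-\mathbb P(\mathscr E(S))\le C\,\frac{\omega k}n.\tag{3.13}$$

PROOF. Associate $[0,n]$ with $G_0$, and $[\bar f_j-w_j,\bar f_j+w_j]$ with $G_j$ for $j\ge1$. The inner and outer parts of $G_j\setminus G_{j+1}$ correspond to the left and right parts of the difference of the two intervals. Each region has an interval whose length is $n$ times its probability.

Give every observation an independent uniform position in the interval of the part, or of $G_J$, that contains it. By backward induction on $j$, given $\mathcal F_j$ the positions of the observations in $G_j$ are independent and uniform on the interval of $G_j$. For $j=0$ they are thus a uniform sample from $[0,n]$. Let $nB$ be its $s$th order statistic. By Lemma 5(i) this lies in the interval of $G_J$, so

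$$|nB-\bar f_J|\le w_J\le Cq.\tag{3.14}$$

Let $b(u)$ be the value of $N$ at which the ray $u$ leaves $\mathscr E^*(S)$. Its mean is $n\mathbb P(\mathscr E^*(S))$. By Lemmas 2(ii) and 3(i),
$$|b-f_J|\le C\big(|e_J|+[\Lambda(M(T))-\Lambda(P_J)]+|\theta(S)-\theta_J|\big).$$
By Lemma 5, together with (3.1) and Lemma 3(iii) to pass from $S$ to $T$, the right side has mean $O(q)$. With (3.14) this proves (3.12).

Write $\mathscr E(S)=\{\chi_{M(S)}\le\theta'\}$. As $M(T)^{-1}-M(S)^{-1}$ has trace norm $O(k/n^2)$,
$$\theta(S)-\theta'=\frac{n\omega}{k\,\beta(M(T)^{-1})}\,\frac{\tau^2}{1+\tau}+O(\omega)\asymp\omega k.$$
As above, $r(u)=\chi_{M(S)}(f_J(u),u)-\theta(S)$ satisfies $\|r\|_1\le Cq$. By Lemma 3(i) and $\omega k\le n$, the boundary $b'$ of $\mathscr E(S)$ satisfies
$$c\omega k-C|r|\le f_J-b'\le C\omega k+C|r|.$$
Since $q=o(\omega k)$, integration gives (3.13). □

## 4. The coverage deficit for the normal distribution

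We next show that the term $\omega^2$ in (3.12) cannot be reduced. A new observation can enter the MCD subset from outside $\mathscr E^*(\hat S)$, because the subset rearranges itself in its favor. The effect resembles the reaction term of Thouless, Anderson and Palmer (1977). We exhibit a favorable rearrangement by slightly shrinking the observations that are aligned with the new one.

**THEOREM 2.** *Let $\mathbb P$ be normal and let (B) hold with $\omega=\sqrt k$. Then*
$$c\,\frac kn\le\frac s{n+1}-\mathbb E\,\mathbb P(\mathscr E^*(\hat S))\le C\,\frac kn.$$

PROOF. The upper bound follows from (3.12). For a sample $\mathbf Y$, write $F_{\mathbf Y}(I)=\log\det M(I)$, and write $F_{\mathbf Y}(I,x)$ when $x$ is adjoined. Let $\mathbf X$ be the observed sample and
$$\mathscr R=\Big\{x:\min_{|I|=s-1}F_{\mathbf X}(I,x)<F_{\mathbf X}(\hat S)\Big\}.$$
This set contains the interior of $\mathscr E^*(\hat S)$. Further, $X_{n+1}\in\mathscr R$ exactly when it belongs to the almost surely unique MCD subset of size $s$ of all $n+1$ observations. By exchangeability, as in Calafiore and Campi (2005), this has probability $s/(n+1)$. It is therefore enough to prove

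$$\mathbb E\,\mathbb P(\mathscr R\setminus\mathscr E^*(\hat S))\ge ck/n.\tag{4.1}$$

*Step 1: a perturbed sample.* Let $V$ be an independent uniform direction, and put
$$x_L=\sqrt ke^{L/2}V,\qquad\zeta_i=k(U_i^TV)^2-1,\qquad\delta_i=\zeta_i/(2s).$$
By (B), $|\delta_i|\le a/\omega$. Let $\mathbf X'$ be the sample with the same directions and with $L_i$ replaced by $L_i-\delta_i$. The law of $(\mathbf X',V)$ has density $W=\prod_ig(L_i+\delta_i)/g(L_i)$ with respect to that of $(\mathbf X,V)$. The moment generating function of $\chi_k^2$ gives
$$\int\frac{g(L+\delta)g(L+\delta')}{g(L)}\,dL=\{1-(1-e^{-\delta})(1-e^{-\delta'})\}^{-k/2}.$$
If $\delta$ and $\delta'$ are formed from $U$ with directions $V$ and $V'$, the mean of this over $U$ is
$$1+\frac k{4s^2}\,\frac{k(V^TV')^2-1}{k+2}+O(k/n^3).$$
Raise this to the power $n$, taking first $V'=V$ and then $V'$ independent of $V$. With $\mathbb E_V$ denoting integration over $V$ only, we obtain

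$$\mathbb E(W-1)^2\le Ck/n,\qquad\mathbb E(\mathbb E_VW-1)^2\le C/n.\tag{4.2}$$

In particular, what holds w.o.p. for $(\mathbf X,V)$ holds w.o.p. for $(\mathbf X',V)$.

*Step 2: an expansion.* Let $T$, $\tau$ and $M=M(T)$ belong to the MCD subset, and let $R_0=\{i:L_i\le0\}$. Here $y_0\asymp\sqrt{kn}$. By stage 0 of Lemma 5, Lemma 1(iii) and (2.3), there is a set $\Omega$ of samples, of overwhelming probability, on which

$$|T\triangle R_0|\le C\sqrt{kn},\qquad\|M^\circ\|\le C\sqrt{kn}\log n,$$

$$\|M^\circ\|_F\le Ck\sqrt n,\qquad\|M^\circ-M(R_0)^\circ\|_F=o(k\sqrt n).\tag{4.3}$$

We may also require that $\max|L_i|\le\log n/\sqrt k$ and that $\sum_{R_0}(e^{L_i}-1)$ is within $\sqrt n\log n$ of its mean. Then $\beta(M)=\beta_n+O(\sqrt n\log n)$ for a nonrandom $\beta_n\sim s$.

On $\Omega$ define
$$\Gamma(\mathbf X,L)=\log\frac{1+h_T(x_L)}{1+\tau}+\sum_{i\in T}\delta_ip_i,\qquad p_i=\frac{\partial F_{\mathbf X}(T)}{\partial L_i}=z_i^TM^{-1}\binom0{X_i},$$
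and put $\Gamma=0$ off $\Omega$. We claim that, uniformly on $\Omega$,

$$\Gamma(\mathbf X,0)-\mathbb E_V\Gamma(\mathbf X,0)=-\frac1{2s^2}\sum_{i\in R_0}\|X_i\|^2\zeta_i+o(kn^{-3/2})\tag{4.4}$$

in root mean square over $V$.

By Lemma 1(i), the form $z(x_0)^TA^\circ z(x_0)$ is centered and has root mean square at most $C\|A^\circ\|_F$. By (4.3), $(M^{-1})^\circ=-M^\circ/s^2+o(kn^{-3/2})$ in Frobenius norm, and the first row of $M^\circ$ has norm $o(k\sqrt n)$. Since $h_T(x_0)=O(k/n)$, the centered logarithm equals $-s^{-2}\sum_T\|X_i\|^2\zeta_i$ to the stated accuracy.

By Lemma 3(ii), $p_i=\|X_i\|^2(1/\beta(M)+r_i)$ with $|r_i|\le C\sqrt k\,n^{-3/2}\log n$. By convexity and (2.3),
$$\Big\|\sum_Tr_i\psi(X_i)\Big\|_F\le C\max|r_i|\,(k\sqrt n+n\log n)=o(k/\sqrt n).$$
Thus $\sum_T\delta_ip_i=(2s^2)^{-1}\sum_T\|X_i\|^2\zeta_i$ to the same accuracy. Replacing $T$ by $R_0$ by means of (4.3) proves (4.4).

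Let $L_*$ be the value of $L$ at which the ray $V$ leaves $\mathscr E^*(\hat S)$. Then
$$n\omega|e^{L_*}-1|\le|\theta(\hat S)-\theta_0|+C[\Lambda(M)](V).$$
The logarithm in $\Gamma$ vanishes at $L_*$ and has derivative $O(k/n)$. By Lemmas 5 and 1(i), for $\mathbf X\in\Omega$ and w.o.p. in $V$,

$$|L_*|\le C\lambda n^{-1/2},\qquad|\Gamma(\mathbf X,0)|\le C\lambda kn^{-3/2}.\tag{4.5}$$

As $\Gamma(\mathbf X,0)$ is bounded by a power of $n$, the second bound also holds for $\mathbb E_V\Gamma(\mathbf X,0)$.

Combining (4.2), (4.4) and (4.5),
$$\mathbb E\{\Gamma(\mathbf X,0)-\Gamma(\mathbf X',0)\}=\mathbb E\{(1-W)\Gamma(\mathbf X,0)\}=\frac{nk}{2s^2}\,\mathbb E\big\{\zeta_1\big(A(\delta_1)-A(0)\big)\big\}+o(k^{3/2}n^{-2}),$$
where $A(\delta)=\mathbb E(e^{L-\delta}1\{L\le\delta\})$. On $[-a/\omega,a/\omega]$ we have $A'=g-A\ge a\sqrt k-1$. Also $\mathbb E\zeta_1^2\to2$. Hence

$$\mathbb E\{\Gamma(\mathbf X,0)-\Gamma(\mathbf X',0)\}\ge ck^{3/2}n^{-2}.\tag{4.6}$$

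*Step 3: the competing subset.* Let $\hat S'$ and $T'$ be formed from $\mathbf X'$. W.o.p. both samples lie in $\Omega$ and $\max|\delta_i|\le\lambda/n$. Move the $L_i$ linearly from one sample to the other. The second derivatives of $F(T)$ and $F(T')$ along this path are $O(kn^{-1}\sum\delta_i^2)$. The term $\log(1+h)$ contributed by one further point with $L\le K$ changes by $O(\lambda k/n^2)$. Both quantities are $o(k^{3/2}n^{-2})$. To this accuracy, for $|L|\le1$,
$$F_{\mathbf X}(T,x_L)-F_{\mathbf X'}(\hat S)=\Gamma(\mathbf X,L),\qquad F_{\mathbf X}(T',x_L)-F_{\mathbf X'}(\hat S')=\Gamma(\mathbf X',L).$$
Now $F_{\mathbf X'}(\hat S')\le F_{\mathbf X'}(\hat S)$ by optimality, and $F_{\mathbf X}(T,x_{L_*})=F_{\mathbf X}(\hat S)$. Subtraction gives

$$F_{\mathbf X}(\hat S)-F_{\mathbf X}(T',x_{L_*})\ge\Gamma(\mathbf X,L_*)-\Gamma(\mathbf X',L_*)-o(k^{3/2}n^{-2}).\tag{4.7}$$

We may replace $L_*$ by 0 on the right. To see this, expand $M^{-1}$ about $(M^{\rm d})^{-1}$. Bound the linear term by Lemma 1(i) and the remainder by (4.3). W.o.p., for either sample, $h_T(x_L)$ and its derivative in $L$ differ from those of the nonrandom function $1/(s-1)+ke^L/\beta_n$ by
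$$O\big(\lambda kn^{-3/2}+\lambda k^2n^{-2}\big).$$
By (4.5) and (B), the product of this with $|L_*|$ is $o(k^{3/2}n^{-2})$.

Let $\Delta$ be the resulting right side of (4.7). The derivative of $F_{\mathbf X}(T',x_L)$ in $L$ is at most $Ck/n$. If $\Delta>0$, the points $x_L$ with $L_*<L<L_*+cn\Delta/k$ therefore belong to $\mathscr R\setminus\mathscr E^*(\hat S)$. By (4.5) this interval lies in $[-a/\omega,a/\omega]$, so it has probability at least $cn\Delta/\sqrt k$ under $H$. Taking expectations and using (4.6) gives (4.1). □

## 5. Central limit theorem

We can now say when the classical calibration remains valid.

**THEOREM 3.** *Assume (A) and (B), and let $S_n$ be any measurable choice of local minima.*

(i) *The limit (1.1) holds for $\mathscr E(S_n)$ if and only if $\omega k=o(\sqrt n)$.*

(ii) *It holds for $\mathscr E^*(S_n)$ if $\omega^2=o(\sqrt n)$.*

(iii) *For normal $\mathbb P$, it holds for $\mathscr E^*(\hat S)$ if and only if $k=o(\sqrt n)$.*

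PROOF. As $\sqrt n(B-s/n)\Rightarrow N(0,\gamma(1-\gamma))$, Theorem 1 gives (i), (ii) and the sufficiency in (iii).

For the necessity, suppose that $\sqrt n/k$ has a finite limit along a subsequence. By (3.12) the variables
$$Z_n=(n/k)\{\mathbb P(\mathscr E^*(\hat S))-s/n\}$$
have bounded second moments along it. If (1.1) held, they would converge weakly to a centered, possibly degenerate, normal variable, so that $\mathbb EZ_n\to0$. But Theorem 2 gives $\mathbb EZ_n\le-c$. □

EXAMPLE 1. Let $\mathbb P$ be normal and $k=[n^{2/5}]$. Choose the least $s$ with $\Pr(B\ge0.9)\ge0.95$. The probability that $\mathscr E^*(S_n)$ covers at least 90% of $\mathbb P$ tends to 0.95. For $\mathscr E(S_n)$ it tends to 0, although the two ellipsoids contain exactly the same observations.

EXAMPLE 2. Let $\mathbb P$ be multivariate Cauchy and $k=[cn]$ with $c$ small, and choose $s$ as before. The coverage of $\mathscr E(S_n)$ stays below 0.9 by a fixed amount. On the other hand, $B$ has density $O(\sqrt n)$, so (3.12) gives
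$$\Pr\{\mathbb P(\mathscr E^*(S_n))\ge0.9\}=0.95+O(n^{-1/2}\log^4n),$$
although the number of fitted parameters is of order $n^2$. The global minimum need not be found: any terminal subset of the interchange algorithm of Hawkins (1994) will do. The theorems make no claim for subsets that are not local minima in this sense, or for samples with nonelliptical contamination.

## APPENDIX

PROOF OF LEMMA 1. Write a standard normal vector as $G=\|G\|U$. Then $\mathbb E(G^TA'G\mid U)=kU^TA'U$. As $\operatorname{tr}A'=0$, Jensen's inequality gives
$$\mathbb E\exp(tkU^TA'U)\le\mathbb E\exp(tG^TA'G)\le\exp(2t^2\|A'\|_F^2),\qquad|t|\le1/(4\|A'\|).$$
In the same way $\sqrt k\,b^TU$ is sub-Gaussian with scale $C\|b\|$. This proves (i). In particular $\mathbb E\exp(c[A](U)/\|A^\circ\|_F)\le2$, and successive conditioning gives (ii).

For (iii), put $\tilde\psi_i=\psi_i-\mathbb E\psi_i$. By (i) and (2.2), $\langle A,\tilde\psi_i\rangle$ is centered and subexponential with scale $C\|A\|_F$. Bernstein's inequality with $A=vv^T$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^{k+1}$, bounds the operator norm.

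For the Frobenius norm, stop the partial sums $\Psi_l$ when their norm first exceeds $R$. We have
$$\|\Psi_l\|_F^2\le Cmk^2+2\sum_{i\le l}\langle\Psi_{i-1},\tilde\psi_i\rangle.$$
The stopped sum is a martingale whose increments are conditionally subexponential with scale $CR$. It is thus at most $CR(\sqrt{mt}+t)$ with probability at least $1-e^{-t}$. If $R$ is a large multiple of $k\sqrt m+\sqrt{mt}+t$, stopping cannot occur on this event. □

PROOF OF LEMMA 3. The eigenvalues of $Q$ are of order $1/n$, and $\|x\|^2\asymp k\to\infty$ on $\{|L|\le K\}$. Hence $\partial(z^TQz)/\partial L\asymp k/n$ and $\partial\chi_M/\partial L\asymp n\omega$ there. Part (i) follows from (A).

We have $M^{\rm d}\in\mathfrak M$ and $Q-(M^{\rm d})^{-1}=-QM^\circ(M^{\rm d})^{-1}$. The map $A\mapsto A^\circ$ is bounded in both norms and annihilates $(M^{\rm d})^{-1}G(M^{\rm d})^{-1}$. This proves (ii).

For (iii), the derivative of $\Lambda$ at $M$ in the direction $\Delta$ is
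$$\frac{n\omega}k\left\{-\frac{(Q\Delta Q)^\circ}{\beta(Q)}+\frac{\beta(Q\Delta Q)\,Q^\circ}{\beta(Q)^2}\right\}.$$
As $|\beta(A)|\,\|Q^\circ\|_\bullet\le C\|A\|_\bullet/n$, its norm is at most $C(\omega/k)\|\Delta\|_\bullet$. If $\Delta=\Delta^{\rm d}$, part (ii) gives the bound $C(\omega/k)\|\Delta\|\,\|M^\circ\|_\bullet/n$. Apply the first bound to $(M-P)^\circ$ and the second to $(M-P)^{\rm d}$, and integrate along the segment from $P$ to $M$. Since $\|M^{\rm d}-P^{\rm d}\|\le Cn$, this gives (iii). □
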